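\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=30truemm]{geometry}
\newcommand{\EE}{\mathbb E}
\newcommand{\VV}{\mathbb V}
\newcommand{\PP}{\mathbb P}
\newcommand{\WAIC}{\mathrm{WAIC}}
\newcommand{\CV}{\mathrm{CV}}
\newcommand{\Bias}{\mathrm{Bias}}
\newcommand{\MSE}{\mathrm{MSE}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{Minimax Accuracy of Information Criteria\\ When Several Distributions Are Optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An information criterion estimates the generalization loss from the training sample. The classical criteria have negligible bias and an error of order $1/\sqrt n$, under conditions that force the optimal probability distribution to be unique. We prove that no criterion keeps both properties near a true distribution with finitely many, but at least two, optimal distributions, and we find the exact trade-off. For Bayesian inference with a smooth bounded log likelihood, the least mean squared error among all criteria with bias uniformly at most $\varepsilon/\sqrt n$ has order $\sqrt{\log(1/\varepsilon)}/n$. WAIC and leave-one-out cross validation have mean squared error of order $1/\sqrt n$. We construct an optimal criterion, with bias $O(n^{-2})$ and mean squared error $O(\sqrt{\log n}/n)$ uniformly over all true distributions and all priors.
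\end{abstract}

\section{Introduction}

The generalization loss of a trained model depends on the unknown true distribution, so it has to be estimated. The training loss is a biased estimate. An information criterion is meant to remove this bias without enlarging the order of the error.

Akaike \cite{Akaike} achieved this for regular models that contain the true distribution. Watanabe \cite{WAIC} achieved it for singular models with WAIC, and proved that WAIC is asymptotically equivalent to leave-one-out cross validation. His theory assumes that the log density ratio has a relatively finite variance \cite{Renorm,Review}.

That assumption fails when different distributions of the model are equally close to the true one. Berk \cite{Berk} observed that the posterior then need not converge. Nagayasu and Watanabe \cite{NW} treated finitely many optimal distributions and found a term of order $\sqrt n$ in the free energy. They asked how the generalization loss, as a random variable, relates to WAIC in this case, and what happens when the assumption is removed altogether.

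In this paper, we study that question for all criteria at once. We prove a lower bound for every function of the sample, and we construct a criterion that attains it with no condition on the true distribution or the prior. We also show that the extra cost disappears in any region where the optimal distribution is unique.

The closest earlier results concern cross validation in classification. Kearns and Ron \cite{KR} gave a rule whose leave-one-out estimate is wrong by a constant with probability of order $1/\sqrt n$. Our Theorem 1 is a general Bayesian form of that phenomenon. Nachum, Urbanke and Weinberger \cite{NUW} found the order $\sqrt k/n$ for $k$-fold cross validation of the majority rule, and lower bounds within the class of $k$-fold estimates. Outside cross validation, it is known qualitatively that removing bias can make the variance diverge \cite{DS,HP}. To our knowledge, neither the optimal rate over all criteria nor a criterion attaining it was known.

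\section{Main Result}

In this section, we fix the setting and state the theorems.

Let $X^n=(X_1,\dots,X_n)$, $X$ and $X'$ be independent observations from a true distribution $q$ on a space $\mathcal X$. Let $p(x|w)$ be a model with a compact parameter set $W\subset\mathbb R^d$, let the prior $\varphi$ be a probability measure on $W$, and fix $\beta>0$. Write $\ell_x(w)=\log p(x|w)$. The mean and variance under a probability $\pi$ on $W$ are denoted by $\langle\cdot\rangle_\pi$ and $\VV_\pi$. The posterior and the predictive distribution are
\[
\Pi_n(dw)\propto \exp\Big(\beta\sum_{i=1}^n\ell_{X_i}(w)\Big)\varphi(dw),\qquad
p(x|X^n)=\langle p(x|w)\rangle_{\Pi_n}.
\]
The generalization loss, the training loss and the two standard criteria are
\begin{align*}
G_n&=-\EE_X[\log p(X|X^n)], & T_n&=-\frac1n\sum_i\log p(X_i|X^n),\\
\WAIC_n&=T_n+\frac{\beta V_n}{n}, & \CV_n&=-\frac1n\sum_i\log p(X_i|X^n\setminus X_i),
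\end{align*}
where $V_n=\sum_i\VV_{\Pi_n}[\ell_{X_i}]$. Put $L(w)=-\EE_X[\ell_X(w)]$, $K=L-\min L$ and $W_0=\{K=0\}$. The condition of relatively finite variance is
\begin{equation}\label{rfv}
K(w)\ge c\,\EE_X[(\ell_X(w_0)-\ell_X(w))^2]\qquad(w\in W,\ w_0\in W_0).
\end{equation}

By a \emph{criterion} we mean any measurable function $I$ of $X^n$. Under the true distribution $q$, put
\[
\Bias_q(I)=\EE[I-G_n],\qquad \MSE_q(I)=\EE[(I-G_n)^2].
\]
For analytic models satisfying \eqref{rfv}, both $\WAIC_n$ and $\CV_n$ have bias $o(1/n)$ and differ from $G_n$ by $O_p(1/\sqrt n)$ \cite{WAIC}. In place of \eqref{rfv}, we assume throughout only the following.

\medskip\noindent{\bf (S)} The function $\ell_x(w)$ is $C^\infty$ in $w$ on an open set containing $W$. The function and each of its derivatives in $w$ are bounded uniformly in $(x,w)$.

\medskip\noindent
Except in Theorem 4, the model may put mass outside $\mathcal X$. Thus (S) covers normal mixtures and smooth neural networks with bounded data. The lower bounds concern a true distribution $q_0$ of the kind studied in \cite{NW}.

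\medskip\noindent{\bf (N)} Under $q_0$, the functions $x\mapsto\ell_x(w)$ with $w\in W_0$ form exactly $m$ distinct elements $h_1,\dots,h_m$ of $L^2(q_0)$, where $2\le m<\infty$. There are $c>0$, $\alpha\ge1$ and points $w_a\in W_0$ giving $h_a$ such that
\begin{equation}\label{mass}
K(w)\ge c\operatorname{dist}(w,W_0)^\alpha,\qquad
\varphi(\{|w-w_a|\le\rho\})\ge c\rho^\alpha\quad(0<\rho\le1).
\end{equation}

\noindent
By the {\L}ojasiewicz inequality, \eqref{mass} is automatic if $L$ is analytic, $W$ is a box or a ball, and the prior has a positive continuous density.

Since $q$ is unknown, we require small bias uniformly on a neighborhood
\[
\mathcal U(q_0,\eta)=\{q\;;\;|dq/dq_0-1|\le\eta\},\qquad 0<\eta<1 .
\]
All statements are for sufficiently large $n$, and $c,C$ denote positive constants independent of $n$.

\begin{theorem}
Under (N), both $I=\WAIC_n$ and $I=\CV_n$ satisfy
\[
c/\sqrt n\le\MSE_{q_0}(I)\le C/\sqrt n .
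\]
\end{theorem}

\begin{theorem}
Assume (N) and fix $\eta$. There are $c,\delta,\varepsilon_0>0$ with the following property. If $\exp(-n^\delta)\le\varepsilon\le\varepsilon_0$ and a criterion $I$ satisfies $|\Bias_q(I)|\le\varepsilon/\sqrt n$ for all $q\in\mathcal U(q_0,\eta)$, then
\[
\MSE_{q_0}(I)\ge c\,\frac{\sqrt{\log(1/\varepsilon)}}{n}.
\]
\end{theorem}

\begin{theorem}
For $1\le\Omega\le n^{1/6}$, let $R_n$ be the criterion defined in \eqref{R} below. For every $A>0$,
\[
|\Bias_q(R_n)|\le \frac{Ce^{-\Omega^2/12}}{\sqrt n}+\frac{C}{n^{A}},\qquad
\MSE_q(R_n)\le\frac{C\Omega}{n}.
\]
The constant $C$ and the required size of $n$ do not depend on $\Omega$, $q$ or $\varphi$.
\end{theorem}

Theorems 2 and 3 give our main result. Assume (N), and let $\mathcal Q$ be any set of distributions containing $\mathcal U(q_0,\eta)$, for example the set of all distributions on $\mathcal X$. Use Theorem 3 with exponent $A+1$ and $\Omega^2=12\log(2C/\varepsilon)$. Then, uniformly for $n^{-A}\le\varepsilon\le\varepsilon_0$,
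\begin{equation}\label{main}
\inf\Big\{\sup_{q\in\mathcal Q}\MSE_q(I)\;;\;\sup_{q\in\mathcal Q}|\Bias_q(I)|\le\frac{\varepsilon}{\sqrt n}\Big\}
\asymp\frac{\sqrt{\log(1/\varepsilon)}}{n},
\end{equation}
where $\asymp$ means equality up to constant factors. In particular, no criterion has uniform bias $o(1/\sqrt n)$ together with mean squared error $O(1/n)$. With uniform bias $o(1/n)$, the best possible mean squared error has order $\sqrt{\log n}/n$. It is attained by $R_n$ with $\Omega=5\sqrt{\log n}$, whose bias is $O(n^{-2})$.

The last theorem shows that non-uniqueness is the only source of the extra factor.

\begin{theorem}
Suppose that $q$ and all $p(\cdot|w)$ are probability densities on $\mathcal X$, that $\log q$ is bounded, and that the prior bound in \eqref{mass} holds around every point of $W$. If every member of $\mathcal U(q,\eta)$ has a unique optimal distribution, then $\MSE_q(R_n)\le C/n$ for all $1\le\Omega\le n^{1/6}$. The constant depends on $q$ only through $\eta$ and $\sup|\log q|$.
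\end{theorem}

\section{Definitions and Notation}

In this section, we construct $R_n$.

Multiply $\ell_x$ by a smooth cutoff equal to $1$ on $W$, and expand the product in a real Fourier series on a large cube. Ordering the terms by frequency, we obtain from (S)
\begin{equation}\label{fourier}
\ell_x(w)=\sum_{l\ge1}\psi_l(x)e_l(w)\quad(w\in W),\qquad \sup_x|\psi_l(x)|\le C_s l^{-s}\ \text{ for every } s,
\end{equation}
where $|e_l|\le1$ and $e_l$ is $Cl$-Lipschitz. Let $\zeta_1,\zeta_2,\dots$ be independent and uniform on $[-1,1]$, and put
\[
g_\zeta(x)=c_0\sum_l l^2\zeta_l\psi_l(x),
\]
with $c_0>0$ so small that $|g_\zeta|\le1/2$ always.

For a probability $\pi$ on $W$, let $\pi^x\propto e^{\beta\ell_x}\pi$ be its update by $x$. The \emph{pair penalty} is
\begin{equation}\label{Delta}
\Delta(x,y,\pi)=\frac12\log
\frac{\langle e^{(1+\beta)\ell_x}\rangle_\pi\,\langle e^{(1+\beta)\ell_y}\rangle_\pi}
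{\langle e^{\beta\ell_x+\ell_y}\rangle_\pi\,\langle e^{\beta\ell_y+\ell_x}\rangle_\pi}.
\end{equation}

Let $k=\lceil n^{2/3}\rceil$ and $N=n-k$. Let $r$ be the largest integer with $kr^3\le N/18$, so that $r\asymp n^{1/9}$.

\medskip\noindent{\bf Resampling}. Given $|z|\le\Omega$ and an integer $j$ with $k\le j\le N/18$, put $t=z\sqrt n/k\in[-1,1]$ and proceed as follows.
\begin{enumerate}
\item Draw $\zeta$, and permute the sample uniformly at random. Arrange the first $2k$ points in pairs $(x_a,y_a)$, $a=1,\dots,k$.
\item From each pair, independently, choose a \emph{winner}. It is $x_a$ with probability
\[
\tfrac12+\tfrac t2\,(g_\zeta(x_a)-g_\zeta(y_a)),
\]
and $y_a$ otherwise.
\item From the other $n-2k$ points, take the first $j$ twice and the next $N-2j$ once. This gives a \emph{block} of size $N$. Enough points are available because $j\ge k$.
\end{enumerate}
Let $\pi_a$ be the posterior computed from the block and the winners of all pairs except pair $a$. It uses $n-1$ points, counted with multiplicity. Define
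\[
U(z,j)=\EE[\Delta(x_1,y_1,\pi_1)\mid X^n].
\]

\medskip\noindent{\bf The criterion}. Put
\[
c_i=\prod_{1\le l\le r,\ l\ne i}\frac{l^3}{l^3-i^3},\qquad
\kappa(z)=e^{-2z^2}\,\frac{\cos\Omega z-\cos2\Omega z}{\pi\Omega z^2},
\]
\begin{equation}\label{R}
R_n=T_n+\int_{-\Omega}^{\Omega}\kappa(z)\sum_{i=1}^rc_i\,U(z,ki^3)\,dz .
\end{equation}
Step 2 smooths the penalty, and step 3 restores the sample size. The weights $\kappa$ and $c_i$ cancel the bias caused by these two steps. This is expressed by two lemmas, proved in the Appendix.

\begin{lemma}\label{extra}
We have $\sum_i|c_i|\le6$. If $Z$ is a complex random variable with $|Z|=1$ and $\chi(j)=(\EE Z)^{N-2j}(\EE Z^2)^j$, then
\[
\Big|\chi(0)-\sum_ic_i\chi(ki^3)\Big|\le7\cdot2^{-r}.
\]
\end{lemma}

\begin{lemma}\label{kernel}
We have $\int|\kappa|\le C$ and $\int|\kappa(z)||z|^{-1/2}dz\le C\sqrt\Omega$. If $b$ is entire and $|b(z)|\le e^{|z|^2}$ on $\mathbb C$, then
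\[
\Big|b(0)-\int_{-\Omega}^\Omega\kappa(z)b(z)dz\Big|\le Ce^{-\Omega^2/12}.
\]
\end{lemma}

The construction draws on earlier ideas. Perturbing data to estimate the bias of the training loss is familiar in parametric settings such as the normal means problem \cite{Efron,OLT}. Adding noise and extrapolating it away is the idea of SIMEX \cite{CS}. Step 3 is a signed form of sample amplification \cite{AGSV}.

\section{Asymptotic Properties of Information Criteria}

In this section, we derive an exact formula for the bias of $T_n$, and then prove the theorems.

\subsection{The pair penalty}

If $\pi'\propto e^u\pi$ with $|u|\le M$, then $e^{-2M}\le d\pi'/d\pi\le e^{2M}$. Since a variance is a minimal mean square,
\begin{equation}\label{tilt}
e^{-2M}\VV_\pi[f]\le\VV_{\pi'}[f]\le e^{2M}\VV_\pi[f].
\end{equation}

\begin{lemma}\label{basic}
The following hold with constants independent of $q$, $\varphi$, $\pi$, $x$ and $y$.
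\begin{enumerate}
\item[(a)] $\EE[(G_n-T_n)^2]\le C/n$.
\item[(b)] $\Delta(x,y,\pi)\asymp\VV_\pi[\ell_x-\ell_y]\asymp\langle\ell_x-\ell_y\rangle_{\pi^x}-\langle\ell_x-\ell_y\rangle_{\pi^y}$. In particular $0\le\Delta\le C$. Also $\CV_n-T_n\asymp V_n/n$.
\item[(c)] $\EE[\Delta(X,X',\Pi_{n-1})]=\EE[G_n-T_n]\le C/\sqrt n$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $D$ be the supremum over $\pi$ of the absolute difference between the sample mean and the true mean of $x\mapsto\log\langle e^{\ell_x}\rangle_\pi$. Then $|G_n-T_n|\le D$. We use symmetrization and the contraction principle, which says that a Lipschitz map multiplies a Rademacher average by at most its Lipschitz constant \cite{LT}. Contraction removes the logarithm. The supremum is then attained at point masses, and a second contraction removes the exponential. With independent random signs $\sigma_i$, \eqref{fourier} gives
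\[
\EE D\le\frac Cn\EE\sup_w\sum_i\sigma_i\ell_{X_i}(w)\le\frac Cn\sum_l\EE\Big|\sum_i\sigma_i\psi_l(X_i)\Big|\le\frac C{\sqrt n}.
\]
Changing one observation changes $D$ by at most $C/n$. By the Efron--Stein inequality, its variance is at most $C/n$.

(b) Put $\Phi(s,s')=\log\langle\exp((1+\beta)\ell_y+(\beta s+s')(\ell_x-\ell_y))\rangle_\pi$. Then $2\Delta=\iint_{[0,1]^2}\partial_s\partial_{s'}\Phi$. The integrand is $\beta$ times the variance of $\ell_x-\ell_y$ under a bounded tilt of $\pi$, so \eqref{tilt} applies. The third expression in (b) is a single integral of such variances along the exponential segment from $\pi^y$ to $\pi^x$. The $i$th summand of $n(\CV_n-T_n)$ is the same double integral for $\Phi=\log\langle e^{(\beta s+s')\ell_{X_i}}\rangle$, averaged by the posterior without $X_i$.

(c) The symmetry of $X$ and $X'$ gives
\begin{equation}\label{replace}
\EE[\Delta(X,X',\Pi_{n-1})\mid X^{n-1}]=\EE[\log p(X_n|X^n)+G_n\mid X^{n-1}].
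\end{equation}
This is a form of the replace-one identity \cite{BE}. Take expectations and use (a).
\end{proof}

We record one more inequality. Let $H$ be a $Cn$-Lipschitz function vanishing at a point around which the prior bound in \eqref{mass} holds, and let $\pi\propto e^{-\beta H}\varphi$. The divergence of $\pi$ from $\varphi$ is nonnegative. Restricting the integral to a ball of radius $1/n$ therefore gives
\begin{equation}\label{gibbs}
\beta\langle H\rangle_\pi\le-\log\int e^{-\beta H}d\varphi\le C\log n .
\end{equation}

\subsection{Proof of Theorem 1}

In this subsection and the next, expectations are under $q_0$, and $(\cdot,\cdot)$ is the inner product of $L^2(q_0)$.

The set $W_0$ is a disjoint union of compact sets $W_{0a}$ corresponding to the $h_a$. By continuity in $w$, after deleting a null set we have $\ell_x(w)=h_a(x)$ for all $x$ and all $w\in W_{0a}$. Let $E$ be the span of the functions $h_a-h_1$, all of which have mean zero. Define $\xi_n\in E$ by
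\[
(u,\xi_n)=n^{-1/2}\sum_iu(X_i)\qquad(u\in E).
\]
For $v\in E$, let $a(v)$ be the smallest index maximizing $(h_a-h_1,v)$, and put $\hat a=a(\xi_n)$. Let $\xi$ be a standard Gaussian vector in $E$. The multivariate Berry--Esseen theorem \cite{Bentkus} gives
\begin{equation}\label{BE}
|\PP(\xi_n\in S)-\PP(\xi\in S)|\le C/\sqrt n\quad\text{for all convex Borel }S\subset E.
\end{equation}
Number the $h_a$ so that $[h_1,h_2]$ is an edge of their convex hull, and put
\[
g=\frac{h_1-h_2}{\|h_1-h_2\|},\qquad Y=(g,\xi_n).
\]
Finally, let $\gamma=1/(16\alpha)$, and let $N_a$ be the $n^{-4\gamma}$-neighborhood of $W_{0a}$ in $W$. These sets are disjoint for large $n$.

\begin{lemma}\label{winner}
With probability at least $1-C/n$, we have $\Pi_n(\bigcup_aN_a)\ge1-1/n$. With probability at least $1-Cn^{-2\gamma}$, we have $\Pi_n(N_{\hat a})\ge1-1/n$. Consequently
\[
\EE\|\log p(\cdot|X^n)-h_{\hat a}\|\le Cn^{-2\gamma}.
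\]
\end{lemma}

\begin{proof}
Put $L_n=-n^{-1}\sum_i\ell_{X_i}$ and $\Xi=\sum_ll\,|n^{-1/2}\sum_i(\psi_l(X_i)-\EE\psi_l)|$. By \eqref{fourier} and Hoeffding's inequality, every moment of $\Xi$ is bounded in $n$. Hence $\Xi\le n^\gamma$ with probability at least $1-C/n$. The function $\sqrt n(L_n-L)$ is bounded by $\Xi$ and is $C\Xi$-Lipschitz. On that event, therefore,
\begin{align*}
nL_n(w)&\ge nL_n(w_{\hat a})+cn^{3/4} &&(w\notin\textstyle\bigcup_aN_a),\\
nL_n(w)&\ge nL_n(w_a)-Cn^{1/2-3\gamma} &&(w\in N_a).
\end{align*}
By \eqref{mass}, $\int e^{-\beta nL_n}d\varphi\ge cn^{-\alpha}e^{-\beta nL_n(w_{\hat a})}$. This proves the first claim. By \eqref{BE}, all the gaps $n|L_n(w_a)-L_n(w_{a'})|$ with $a\ne a'$ exceed $n^{1/2-2\gamma}$, except with probability $Cn^{-2\gamma}$. This proves the second. The third follows because $|\ell_x(w)-h_a(x)|\le Cn^{-4\gamma}$ on $N_a$.
\end{proof}

\noindent{\bf Lower bound}. Let $\iota$ and $\iota'$ be the indicators of $\Pi_n(N_1)>1/2$ and $\Pi_{n-1}(N_1)>1/2$. By Lemma \ref{winner} and the central limit theorem,
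\[
\EE[\iota Y]\to\EE[1_{\{a(\xi)=1\}}(g,\xi)].
\]
The limit is positive, since $h_1$ is a vertex and $(g,\xi)\ge0$ when $a(\xi)=1$. By symmetry, and because $\iota'$ is independent of $X_n$,
\[
\EE[\iota Y]=\sqrt n\,\EE[(\iota-\iota')g(X_n)].
\]
Hence $\PP(\iota\ne\iota')\ge c/\sqrt n$. One update changes masses by bounded factors, so on this event both $N_1$ and its complement have $\Pi_n$-mass at least $c$.

Outside an event of probability $C/n$, some $N_a$ with $a\ne1$ then has mass at least $c$, and the sample mean of $(h_1-h_a)^2$ is at least $c$. Writing the variance as half the mean squared difference of two independent draws, we get $V_n/n\ge c$. By Lemma \ref{basic}(b), both criteria exceed $T_n$ by a constant $c_1$ with probability at least $c/\sqrt n$. Since $\PP(|G_n-T_n|>c_1/2)\le C/n$, the lower bound follows.

\medskip\noindent{\bf Upper bound}. As $V_n/n$ is bounded, it suffices to show $\EE[V_n/n]\le C/\sqrt n$. By \eqref{tilt},
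\[
\EE[V_n/n]\le C\,\EE\VV_{\Pi_{n-1}}[\ell_X]
=C\,\EE\big[\tfrac12\VV_{\Pi_{n-1}}[\ell_X-\ell_{X'}]+\VV_{\Pi_{n-1}}[L]\big].
\]
Lemma \ref{basic} bounds the first term. The second is at most $C\,\EE\langle K\rangle_{\Pi_{n-1}}$. Applying \eqref{gibbs} to $H=n(L_n-L_n(w_1))$ gives $\langle K\rangle_{\Pi_n}\le2\Xi/\sqrt n+C\log n/n$, which completes the proof. \qed

\subsection{Proof of Theorem 2}

The idea is that the bias under real exponential tilts determines the Fourier transform of the error up to frequency $\sqrt{\log(1/\varepsilon)}$. Each unit interval of frequencies then contributes to the mean squared error.

Put $u=\sqrt n(I-G_n)$. Let $1\le\Omega\le n^{\gamma}$ be a number to be chosen. We show $\EE u^2\ge c\Omega$, so we may assume $\EE u^2\le\Omega$.

\medskip\noindent{\bf Continuation of the bias}. For complex $z$ with $|z|\le3\Omega$, define the holomorphic functions
\[
G_n(z)=-\frac{\EE_X[e^{zg(X)/\sqrt n}\log p(X|X^n)]}{\EE_X[e^{zg(X)/\sqrt n}]},\qquad
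B(z)=\sqrt n\,\EE[(I-G_n(z))e^{zY}].
\]
With $J=(g,\log p(\cdot|X^n))$, we have, uniformly in the sample,
\begin{equation}\label{Gz}
G_n(z)=G_n-zJ/\sqrt n+O(|z|^2/n).
\end{equation}
For real $z$, the distribution $q_z\propto e^{zg/\sqrt n}q_0$ belongs to $\mathcal U(q_0,\eta)$, and
\[
B(z)=\sqrt n\,\Bias_{q_z}(I)\,\EE[e^{zY}].
\]
Hoeffding's lemma gives $\EE e^{sY}\le e^{Cs^2}$ for real $s$. By the Cauchy--Schwarz inequality, there is thus $C_1\ge1$, independent of $\Omega$ and $I$, such that $|B|\le e^{C_1\Omega^2}$ on the disc $|z|\le2\Omega$ and $|B|\le\varepsilon e^{C_1\Omega^2}$ on its real diameter.

In either half disc, the harmonic measure of the diameter at a point $i\omega$ with $|\omega|\le\Omega$ is at least $1-(4/\pi)\arctan(1/2)>1/3$. Since $\log|B|$ is subharmonic, $|B(i\omega)|\le\varepsilon^{1/3}e^{C_1\Omega^2}$. Now choose
\[
\Omega^2=\frac{\log(1/\varepsilon)}{6C_1}.
\]
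This is allowed if $\delta=2\gamma$ and $\varepsilon_0$ is small, and it gives $|B(i\omega)|\le e^{-\Omega^2}$. Let $\|\cdot\|_\Omega$ be the $L^2$ norm in $\omega\in[-\Omega,\Omega]$. By \eqref{Gz},
\begin{equation}\label{low1}
\big\|\omega\,\EE[Je^{i\omega Y}]\big\|_\Omega\le\big\|\EE[ue^{i\omega Y}]\big\|_\Omega+C .
\end{equation}

\noindent{\bf The right side}. We have $|\EE e^{isY}|\le e^{-s^2/4}$ for $|s|\le2\Omega$. Hence every $f\in L^2[-\Omega,\Omega]$ satisfies
\[
\EE\Big|\int f(\omega)e^{i\omega Y}d\omega\Big|^2\le\iint|f(\omega)f(\omega')|e^{-(\omega-\omega')^2/4}d\omega\,d\omega'\le C\|f\|_\Omega^2 .
\]
By duality,
\begin{equation}\label{low2}
\big\|\EE[ue^{i\omega Y}]\big\|_\Omega^2\le C\,\EE u^2 .
\end{equation}

\noindent{\bf The left side}. By Lemma \ref{winner}, replacing $J$ by $(g,h_{\hat a})$ changes $\EE[Je^{i\omega Y}]$ by at most $Cn^{-2\gamma}$. Next apply \eqref{BE} to the convex sets $\{v\,;\,a(v)=a,\ (g,v)\le y\}$. Integrate by parts over $|y|\le n^{1/4}$, and use Chebyshev's inequality outside this interval. This shows that replacing $\xi_n$ by $\xi$ costs at most $C\Omega n^{-1/4}$. As $\Omega\le n^\gamma$, the left side of \eqref{low1} is at least
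\begin{equation}\label{low3}
\Big\|\omega\int e^{i\omega y}\tau(y)\phi(y)dy\Big\|_\Omega-C .
\end{equation}
Here $\phi$ is the standard normal density, $\xi^\perp=\xi-(g,\xi)g$, and
\[
\tau(y)=\EE[(g,h_{a(yg+\xi^\perp)})].
\]

For fixed $\xi^\perp$, the quantity inside this expectation is, up to an additive constant, a subgradient of a convex function of $y$. It is therefore nondecreasing. With positive probability, the linear functional $\xi^\perp$ is maximized on the convex hull of the $h_a$ exactly along the edge $[h_1,h_2]$. In that case the quantity jumps by $\|h_1-h_2\|$ at $y=0$. Thus $\tau$ is bounded and nondecreasing, with a jump at $0$.

It follows that $\nu=(\tau\phi)'$ is a finite signed measure with an atom, and the norm in \eqref{low3} equals $\|\hat\nu\|_\Omega$. Wiener's theorem \cite{Katz} states that
\[
\lim_{\Omega\to\infty}\frac{\|\hat\nu\|_\Omega^2}{2\Omega}=\sum_y|\nu(\{y\})|^2,
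\]
and this sum is positive. The measure $\nu$ does not depend on $n$. For small $\varepsilon_0$, equations \eqref{low1}--\eqref{low3} give $c\sqrt\Omega\le C(\EE u^2)^{1/2}+C$, and hence $\EE u^2\ge c\Omega$. \qed

\subsection{Proof of Theorem 3}

\noindent{\bf Mean squared error}. We first prove
\begin{equation}\label{Ubounds}
\EE[U(z,j)]\le\frac C{\sqrt n},\qquad 0\le U(z,j)\le\frac{C}{|z|\sqrt n}.
\end{equation}
For the first bound, condition on $\zeta$, the permutation, the winners of pairs $2,\dots,k$ and the doubled points. Absorb these points into the prior. Pair $1$ and the $N-2j\ge n/2$ single points remain independent with law $q$. Lemma \ref{basic}(c) holds for every prior, so it applies.

For the second bound, fix the sample and the permutation. Let $M_l(\zeta)$ be the posterior mean of $e_l$ given the block and all $k$ winners, averaged over the choice of winners. It is affine in each of the $k$ winning probabilities, so
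\[
\frac{\partial M_l}{\partial\zeta_l}
=\frac{c_0tl^2}{2}\sum_{a=1}^k(\psi_l(x_a)-\psi_l(y_a))\,
\EE_*\big[\langle e_l\rangle_{\pi_a^{x_a}}-\langle e_l\rangle_{\pi_a^{y_a}}\big],
\]
where $\EE_*$ averages over the winners. Divide by $l^2$ and sum over $l$. By \eqref{fourier},
\[
\sum_l\frac1{l^2}\frac{\partial M_l}{\partial\zeta_l}
=\frac{c_0t}{2}\sum_{a=1}^k\EE_*\big[\langle\ell_{x_a}-\ell_{y_a}\rangle_{\pi_a^{x_a}}-\langle\ell_{x_a}-\ell_{y_a}\rangle_{\pi_a^{y_a}}\big].
\]
Since $|M_l|\le1$ and $\zeta_l$ is uniform on $[-1,1]$, we have $|\EE_\zeta[\partial M_l/\partial\zeta_l]|\le1$. Lemma \ref{basic}(b) now gives
\[
|t|\sum_{a=1}^k\EE_\zeta\EE_*[\Delta(x_a,y_a,\pi_a)]\le C .
\]
After averaging over permutations, each summand becomes $U(z,j)$. As $k|t|=|z|\sqrt n$, this proves \eqref{Ubounds}.

Multiplying the two bounds gives $\EE[U(z,j)^2]\le C/(|z|n)$. Minkowski's inequality and Lemmas \ref{extra} and \ref{kernel} yield $\EE[(R_n-T_n)^2]\le C\Omega/n$. With Lemma \ref{basic}(a), this proves the bound on the mean squared error.

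\medskip\noindent{\bf Bias from doubling}. Put $b(z,j)=\EE[U(z,j)]$. Given $\zeta$, the winners are independent, with law
\begin{equation}\label{law}
(1+t\tilde g)q,\qquad \tilde g=g_\zeta-\EE_X[g_\zeta(X)].
\end{equation}
Define $b(z,0)$ as the same expectation with a block of $N$ fresh independent observations from $q$. We claim that
\begin{equation}\label{double}
\Big|b(z,0)-\sum_ic_ib(z,ki^3)\Big|\le Cn^{-A}.
\end{equation}

Condition on pair $1$ and the winners. Then $\Delta$ is a bounded function of the block sum $\sum\ell_x=\sum_lS_le_l$, where $S_l$ is the block sum of $\psi_l$. By \eqref{Delta}, this function is $2\beta$-Lipschitz in the supremum norm. Discarding the terms with $l>D:=\lfloor n^{1/10}\rfloor$ therefore changes it by at most $Cn^{-A}$.

What remains is a bounded function of $(S_1,\dots,S_D)\in[-Cn,Cn]^D$ that is $2\beta$-Lipschitz in each coordinate. Extend it periodically by reflection, and convolve it with the product Fej\'er kernel of order $M=\lceil n^{A+2}\rceil$. The uniform error is at most $CDn\log M/M\le Cn^{-A}$. The result is a sum of at most $(2M+1)^D$ exponentials with bounded coefficients.

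Each exponential is a product, over the block, of factors $Z(x)$ of modulus one. Its expectation is the number $\chi(j)$ of Lemma \ref{extra}. Hence the left side of \eqref{double} is at most
\[
Cn^{-A}+C(2M+1)^D2^{-r}.
\]
Since $D\log M=O(n^{1/10}\log n)$ and $r\asymp n^{1/9}$, the claim follows.

\medskip\noindent{\bf Bias from selection}. By \eqref{law}, $b(z,0)$ is a polynomial in $z$. By Lemma \ref{basic}(c), $b(0,0)=\EE[G_n-T_n]$. We show that
\begin{equation}\label{growth}
|b(z,0)|\le Cn^{-1/2}e^{|z|^2}\qquad(z\in\mathbb C).
\end{equation}
It suffices to do so for fixed $\zeta$. The posterior is symmetric in its $n-1$ arguments, so the $k-1$ winners may be placed at uniformly random positions. The density of the arguments with respect to $q^{n-1}$ is then $\Lambda_n$, where
\[
\Lambda_i=\sum_{S\subset\{1,\dots,n\}\setminus\{i\}}t^{|S|}\rho_{|S|}\prod_{s\in S}\tilde g(X_s).
\]
Here $\rho_l\le(k/n)^l$ is the probability that $l$ given positions all hold winners, and $\rho_l=0$ for $l\ge k$. Let $\Lambda$ be the same sum over all subsets of $\{1,\dots,n\}$. The products are orthogonal, $\EE\tilde g^2\le1$, and $|t|^l\rho_l\le(|z|/\sqrt n)^l$. Consequently, for complex $z$,
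\[
\EE|\Lambda|^2\le e^{|z|^2},\qquad \EE|\Lambda-\Lambda_i|^2\le\frac{|z|^2}{n}e^{|z|^2}.
\]
By \eqref{replace} and symmetry,
\begin{align*}
b(z,0)&=\frac1n\sum_i\EE[(\log p(X_i|X^n)+G_n)\Lambda_i]\\
&=\EE[(G_n-T_n)\Lambda]+\frac1n\sum_i\EE[(\log p(X_i|X^n)+G_n)(\Lambda_i-\Lambda)].
\end{align*}
The Cauchy--Schwarz inequality and Lemma \ref{basic}(a) bound this by $Cn^{-1/2}(1+|z|)e^{|z|^2/2}$, which proves \eqref{growth}.

Finally, \eqref{double}, \eqref{growth} and Lemma \ref{kernel} give
\[
|\EE[R_n-T_n]-b(0,0)|\le Cn^{-A}+Ce^{-\Omega^2/12}/\sqrt n .
\]
The left side is $|\Bias_q(R_n)|$. \qed

\subsection{Proof of Theorem 4}

We first show that uniqueness on a neighborhood implies \eqref{rfv}. Mendelson \cite{Mendelson} proved a statement of this type for regression, and the fixed point argument below is adapted from the theory of Chebyshev sets \cite{Vlasov}.

The closed convex hull $\mathcal C$ of the model in $L^1$ is compact. Choose $s>0$ so that $q+s(q-p)\in\mathcal U(q,\eta)$ for all $p\in\mathcal C$. Send $p$ to the optimal distribution for $q+s(q-p)$. By uniqueness and the compactness of $W$, this is a continuous map of $\mathcal C$ into itself. Schauder's theorem gives a fixed point $p_0=p(\cdot|w_0)$. For $f(x,w)=\ell_x(w_0)-\ell_x(w)$, its optimality means that
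\[
(1+s)\EE_X[f]\ge s\int p_0f\,dx=s\int p_0\,(f+e^{-f}-1)\,dx\ge c\,\EE_X[f^2].
\]
Thus $w_0\in W_0$ and $K(w)\ge c\,\EE_X[f^2]$.

Let $H(w)$ be the sum of $f(x,w)$ over the $n-1$ points defining $\pi_1$. Given $\zeta$ and the permutation, it is a sum of independent bounded terms. By \eqref{law}, its variance is at most $CnK(w)$, and its mean is at least
\[
(n-1)K(w)-C|z|\sqrt{nK(w)}\ge nK(w)/2-Cz^2.
\]
Apply Bernstein's inequality on a $1/n$-net of $W$. With probability at least $1-1/n$, we get $H\ge nK/4-C(z^2+\log n)$ on all of $W$. Pair $1$ is independent of $\pi_1$, so Lemma \ref{basic}(b) and \eqref{gibbs} give
\[
\EE[U(z,j)]\le C\,\EE\langle K\rangle_{\pi_1}\le C(z^2+\log n)/n .
\]
Using this in place of the first bound in \eqref{Ubounds}, we obtain
\[
\EE[(R_n-T_n)^2]\le C\Omega(\Omega^2+\log n)n^{-3/2}\le C/n .
\]
Lemma \ref{basic}(a) completes the proof. \qed

\section{Example}

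In this section, we illustrate the results by an exact calculation. Let $q_0$ be a fair coin. Let the model consist of the two coins with success probabilities $1/3$ and $2/3$, with equal prior weights and $\beta=1$. Both coins are optimal, with loss $\frac12\log(9/2)\approx0.752$, and (S) and (N) hold. If $s$ is the number of heads minus the number of tails, then
\[
\frac{V_n}{n}=(\log2)^2\frac{2^s}{(1+2^s)^2}.
\]
For even $n$, the event $s=0$ has probability asymptotic to $\sqrt{2/(\pi n)}$. On this event,
\[
G_n=\log2\approx0.693,\qquad \CV_n=\log\tfrac94\approx0.811,\qquad
\WAIC_n=\log2+\tfrac14(\log2)^2\approx0.813 .
\]
Both criteria therefore report a loss worse than that of either coin, although the prediction is exactly the true distribution. This error does not shrink with $n$.

Condition (N) also occurs in identifiable analytic models. Take the bivariate normal model with mean $(w,w^2)$ and identity covariance, with a uniform prior on $[-2,2]$. Let $q_0$ have a density with bounded support and mean $(0,3/2)$. Then $K(w)=(w^2-1)^2/2$, so \eqref{main} applies.

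\section{Discussion}

When several distributions are optimal, the training loss has bias of order $1/\sqrt n$, because the sample selects the one that fits it best. WAIC and cross validation react to this selection only when a single observation can appreciably change it. That happens with probability of order $1/\sqrt n$, and they then add a penalty of constant size. The criterion $R_n$ spreads the penalty over samples near a tie. Theorem 2 says that no criterion with the same bias does better by more than a constant factor.

The conditional expectations in \eqref{R} need not be computed exactly. Draw $(z,i)$ with probability proportional to $|\kappa(z)c_i|$, resample once, and attach the appropriate signed weight. This gives an unbiased estimate of $R_n-T_n$, whose second moment is $O(1/\sqrt n)$ by \eqref{Ubounds}. Averaging $\lceil\sqrt n\rceil$ such draws preserves Theorem 3. We have not tuned the constants for practical sample sizes.

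The results have three limitations. The log likelihood is assumed to be bounded. Theorem 2 concerns bias that is uniform on a neighborhood, and does not exclude a criterion whose bias is small only for each fixed $q$. For a continuum of optimal distributions, Theorem 3 remains valid, but we do not claim that it is sharp.

\section{Conclusion}

We determined the trade-off between bias and error in estimating the Bayes generalization loss without the condition of relatively finite variance. Near a true distribution with finitely many competing optimal distributions, a uniform bias of $o(1/n)$ costs a factor of order $\sqrt{\log n}$ in mean squared error, whereas WAIC and cross validation lose a factor of order $\sqrt n$. One criterion attains the optimal bound for all true distributions and priors, and it recovers the classical rate wherever the optimal distribution is locally unique.

\section*{Appendix}

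\noindent{\bf Proof of Lemma \ref{extra}}. We factor
\[
|c_i|=\prod_{l\ne i}\frac{l^2}{|l^2-i^2|}\ \prod_{l\ne i}\frac{l(l+i)}{l(l+i)+i^2}.
\]
The first product equals $2(r!)^2/((r-i)!(r+i)!)\le2$. In the second, every factor is at most $1$, and those with $l<i$ are at most $2/3$. Hence $|c_i|\le2(2/3)^{i-1}$ and $\sum|c_i|\le6$.

Put $v=1-|\EE Z|^2$. If $v>1/3$, then $|\chi(j)|\le(2/3)^{4N/9}\le2^{-r}$ for $0\le j\le N/18$, and the claim follows.

If $v\le1/3$, put $\rho=\EE Z^2/(\EE Z)^2$. Since $|\EE(Z-\EE Z)^2|\le v$, we have $|\rho-1|\le3v/2\le1/2$ and $|\log\rho|\le3v$. Extend $\chi$ to real arguments by $\chi(s)=(\EE Z)^Ne^{s\log\rho}$. The $c_i$ are the Lagrange weights for evaluation at $0$ from the nodes $ki^3$. The interpolation remainder bound holds for complex valued functions by the Hermite--Genocchi formula. With $y=Nv/6$, it bounds the error by
\[
\frac{(N/18)^r}{r!}\sup_{0\le s\le N/18}|\chi^{(r)}(s)|\le\frac{y^r}{r!}e^{-3y}e^{y}\le2^{-r}.
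\]
\qed

\medskip\noindent{\bf Proof of Lemma \ref{kernel}}. The de la Vall\'ee Poussin kernel $P(z)=e^{2z^2}\kappa(z)$ satisfies $|P(z)|\le C\Omega/(1+\Omega^2z^2)$ on $\mathbb R$. This gives the two integral bounds. Its Fourier transform takes values in $[0,1]$ and equals $1$ on $[-\Omega,\Omega]$.

The function $f(z)=e^{-2z^2}b(z)$ satisfies $|f(x+iy)|\le e^{-x^2+3y^2}$. Moving the contour to $|y|=|\omega|/6$ gives $|\hat f(\omega)|\le\sqrt\pi e^{-\omega^2/12}$. Hence
\[
\Big|f(0)-\int_{\mathbb R}Pf\Big|\le\frac1{2\pi}\int_{|\omega|>\Omega}|\hat f(\omega)|d\omega\le Ce^{-\Omega^2/12}.
\]
The part of $\int Pf$ outside $[-\Omega,\Omega]$ is at most $Ce^{-\Omega^2}$. \qed

\end{document}
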